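\documentclass[11pt]{amsart}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\calclayout

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{assu}[theo]{Assumption}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\begin{document}

\title[Bootstrapping Covariance Operators in Trace Norm]{Bootstrapping Covariance Operators of Functional Time Series in Trace Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sharipov and Wendler proved that the sequential empirical covariance operator of a weakly dependent functional time series and its block bootstrap version have the same Gaussian limit in Hilbert-Schmidt norm. Under weaker assumptions, we determine when this remains true in the trace norm and in the intermediate Schatten norms: it does if and only if the Gaussian limit belongs to the Schatten class in question. All block lengths $p$ with $p\to\infty$ and $p/n\to0$ are allowed, and autocovariance operators need no further condition on the limit. For the trace norm, the eigenvalue condition $\sum_j\sqrt{j}\lambda_j<\infty$ is always necessary, and it is sufficient under a fourth order condition on the scores. The proof exploits positivity by means of an operator version of Kingman's inequality for queues. For a cross covariance operator on its own, where positivity is lost, the bootstrap is consistent in trace norm for block lengths of order at least $\sqrt n$ and can fail for all others.
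\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

\subsection{Literature overview}

Tests and confidence regions for the covariance operator of a functional time series involve limit laws with an unknown infinite dimensional parameter, which makes resampling attractive. Sharipov and Wendler \cite{SW} treated the empirical covariance operator as a sample mean in the space of Hilbert-Schmidt operators and applied results of Dehling et al.\ \cite{DSW} and Sharipov et al.\ \cite{STW}. They obtained a central limit theorem and the consistency of the nonoverlapping block bootstrap under $4+\delta$ moments, and sequential versions under $8+\delta$ moments. Their block length has to be $O(n^{1-\epsilon})$ and constant on dyadic intervals. Pilavakis et al.\ \cite{PPS} validated the moving block bootstrap in the same norm for $L^4$-$m$-approximable series and block lengths $o(n^{1/3})$. Dette and Kokot \cite{DK} worked with the supremum norm of the covariance kernel. Recently, Rademacher et al.\ \cite{RKP} proposed a frequency domain bootstrap for functional time series with eight moments, and Heinrichs and Rodr\'iguez \cite{HR} gave sufficient conditions for an invariance principle and a multiplier bootstrap in Banach spaces. For means of real valued series, the block bootstrap is known to work under very weak conditions, see Radulovi\'c \cite{Rad}, Calhoun \cite{Cal} and Tewes et al.\ \cite{TPN}.

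Covariance operators are of trace class, and the Hilbert-Schmidt norm is too weak for several of their basic functionals. Neither the total variance, nor the variance carried by an infinite dimensional subspace, nor the partial traces used in separability tests (Aston et al.\ \cite{APT}) are continuous in it. For independent data, Mas \cite{Mas} gave a sufficient condition for the central limit theorem in trace norm. In this case there is also an abstract criterion. The Schatten classes of index $q\in[1,2]$ have cotype 2 (Tomczak-Jaegermann \cite{TJ}), so the central limit theorem holds as soon as a Gaussian law with the right covariance exists (see \cite[Chapter 10]{LT}), and Efron's bootstrap then works by a theorem of Gin\'e and Zinn \cite{GZ}. Cuny \cite{Cuny} extended the invariance principle in spaces of cotype 2 to martingale differences, and to sequences satisfying a projective condition which is measured in the pregaussian norm. The usual dependence conditions for functional time series give no control of that norm.

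We show that no such control is needed. Under assumptions weaker than those of any of the four theorems in \cite{SW}, the invariance principle and the sequential block bootstrap hold in a Schatten norm if and only if the Gaussian limit has a finite norm. The results of \cite{SW} are contained in the case $q=2$. We also relate the criterion to the eigenvalues, and we prove that it passes from two time series to their cross covariance operator.

The difficulty lies in the bootstrap. Following Gordin \cite{Gor}, we write the tensor products as martingale differences plus a telescoping term. Resampling destroys the telescoping, and in trace norm a sum of $k$ independent centered terms can be almost of order $k$. This is a real obstacle: for cross covariance operators, it makes the bootstrap fail in general unless the block length is of order at least $\sqrt n$. For covariance operators we remove it by using that $x\otimes x$ is a positive operator. The tool is an inequality for operator valued sequences (Lemma \ref{lemQueue}), modeled on the bound of Kingman \cite{King} for the waiting time in a queue. It is combined with the noncommutative Khintchine inequality of Lust-Piquard \cite{LP} and Lust-Piquard and Pisier \cite{LPP}.

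The remaining parts of this section fix the notation, the dependence conditions and the resampling schemes. Section \ref{sec2} contains the main theorems, Section \ref{sec3} treats cross covariance operators and changepoint tests, and all proofs are collected in Section \ref{sec4}.

\subsection{Schatten class operators}

Let $H$ be a real separable Hilbert space, without loss of generality of infinite dimension. For $1\le q<\infty$, the Schatten class $\Sc_q$ is the separable Banach space of compact operators $A$ on $H$ with $\|A\|_q:=(\tr|A|^q)^{1/q}<\infty$. Thus $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Hilbert-Schmidt norm, whose inner product we write as $\langle\cdot,\cdot\rangle$. The operator norm is $\|\cdot\|_\infty$. These norms decrease in $q$, so convergence in $\Sc_2$ implies convergence for $q>2$, and we only consider $q\in[1,2]$. We put $(x\otimes y)h=\langle x,h\rangle_Hy$, so that $\|x\otimes y\|_q=\|x\|_H\|y\|_H$ for all $q$. For self-adjoint operators, $A\le B$ means that $B-A$ is positive semidefinite, and $A_+$, $A_-$ are the positive and the negative part of $A$. All projections are orthogonal.

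For a stationary series $(X_n)_{n\in\Z}$ in $H$ with $E\|X_0\|_H^2<\infty$, let
\begin{gather*}
Y_n:=(X_n-EX_n)\otimes(X_n-EX_n),\qquad V:=EY_0,\\
S_n:=\sum_{i=1}^n(Y_i-V),\qquad T_n:=\sum_{i=1}^n(X_i-EX_i).
\end{gather*}
The covariance operator $V$ has eigenvalues $\lambda_1\ge\lambda_2\ge\ldots$ with orthonormal eigenvectors $e_1,e_2,\ldots$ With the sample mean $\bar X_n$, the empirical covariance operator and its sequential process are
\begin{equation*}
\hat V_n:=\frac1n\sum_{i=1}^n(X_i-\bar X_n)\otimes(X_i-\bar X_n),\qquad W_n(t):=\frac{[nt]}{\sqrt n}\big(\hat V_{[nt]}-V\big),
\end{equation*}
where $W_n(t)=0$ for $t<1/n$. For every $q$, the process $W_n$ is a random element of the Skorokhod space $D_{\Sc_q}[0,1]$.

\subsection{Dependence conditions}

Let $X_n=f((\xi_{n+i})_{i\in\Z})$ for a measurable function $f$ and a stationary ergodic sequence $(\xi_n)_{n\in\Z}$. We write $\F_a^b:=\sigma(\xi_a,\ldots,\xi_b)$ and $E_t:=E(\,\cdot\,|\F_{-\infty}^t)$.

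\begin{assu}\label{assuDep} We have $E\|X_0\|_H^2<\infty$ and
\begin{enumerate}
\item $\sum_{h=0}^\infty\big(E\|E_0Y_h-V\|_1+E\|Y_0-E_hY_0\|_1\big)<\infty$,
\item $\liminf_{n\to\infty}n^{-1/2}E\|S_n\|_2<\infty$,
\item $E\|T_n\|_H^2=O(n^\theta)$ for some $\theta<3/2$.
\end{enumerate}
\end{assu}

Parts (1) and (2) are an operator version of Gordin's $L_1$ condition \cite{Gor}. Note that (2) only involves the Hilbert-Schmidt norm. The trace norm in (1) is harmless, because all Schatten norms agree on operators of rank one. The next proposition makes this precise. We denote by $\beta_m$ the coefficient of absolute regularity between $\F_{-\infty}^0$ and $\F_m^\infty$, and we let $Q(u):=\inf\{x\ge0:P(\|X_0-EX_0\|_H>x)\le u\}$.

\begin{prop}\label{propNED} Let $(\xi_n)_{n\in\Z}$ be absolutely regular. Suppose that for some $s\in[4,6]$ and $r=s/(s-3)$
\begin{enumerate}
\item $E\|X_0\|_H^s<\infty$,
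\item $\sum_{m=1}^\infty\big(E\|X_0-E(X_0|\F_{-m}^m)\|_H^r\big)^{1/r}<\infty$,
\item $\sum_{m=1}^\infty\int_0^{\beta_m}Q^4(u)du<\infty$.
\end{enumerate}
Then Assumption \ref{assuDep} holds, and $E|\tr S_n|=O(\sqrt n)$. Conditions (1)--(3) are satisfied under the hypotheses of each of the Theorems 2.1, 2.2, 2.4 and 2.5 of \cite{SW}.
\end{prop}

Condition (3) is the condition of Doukhan et al.\ \cite{DMR}, applied to the tensor products and with coefficients of absolute regularity. For $s=4$ and independent $\xi_n$, the proposition covers all $L^4$-$m$-approximable series in the sense of H\"ormann and Kokoszka \cite{HK}. Its conditions carry over from $(X_n)_{n\in\Z}$ to $(X_n,\ldots,X_{n+h})_{n\in\Z}$ for each fixed $h$.

\subsection{Bootstrap}

Given a block length $p=p_n$, let $k=[n/p]$. We draw starting points $\tau_1,\ldots,\tau_k$ independently of each other and of the data, and set $X^\star_{(j-1)p+i}:=X_{\tau_j+i}$ for $1\le i\le p$, $1\le j\le k$. For the nonoverlapping block bootstrap (Carlstein \cite{Carl}), which is the method of \cite{SW}, the $\tau_j$ are uniform on $\{0,p,\ldots,(k-1)p\}$. For the moving block bootstrap (K\"unsch \cite{Kun}), they are uniform on $\{0,1,\ldots,n-p\}$. Unless stated otherwise, our results apply to both. With the mean $\bar X^\star$ of the bootstrap sample, let
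\begin{equation*}
W_n^\star(t):=\frac1{\sqrt{kp}}\sum_{i=1}^{[kpt]}\Big((X_i^\star-\bar X^\star)\otimes(X_i^\star-\bar X^\star)-\hat V_n\Big).
\end{equation*}
In particular, $W_n^\star(1)$ is the bootstrap version of $\sqrt n(\hat V_n-V)$. Probability and expectation given the data are $P^\star$ and $E^\star$. The symbol $\Rightarrow^\star$ means that the Prokhorov distance between the conditional law and the limit law tends to 0 in probability.

\section{Main results}\label{sec2}

\subsection{Limit theorems}

\begin{theo}\label{thLimit} Let Assumption \ref{assuDep} hold. Then $E\|X_0\|_H^4<\infty$, the covariance operator of $S_n/\sqrt n$ converges to an operator $C_\infty$ on $\Sc_2$, and $W_n\Rightarrow W$ in $D_{\Sc_2}[0,1]$, where $W$ is a Brownian motion with $W(1)\sim N(0,C_\infty)$. Let $q\in[1,2]$.
\begin{enumerate}
\item If
\begin{equation}\label{Gq}
P\big(W(1)\in\Sc_q\big)=1,\tag{$\mathrm{G}_q$}
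\end{equation}
then $W$ has continuous paths in $\Sc_q$ and $W_n\Rightarrow W$ in $D_{\Sc_q}[0,1]$.
\item Otherwise, $\sqrt n\|\hat V_n-V\|_q\to\infty$ in probability.
\end{enumerate}
\end{theo}

The operator $C_\infty$ is the sum of the autocovariance operators of $(Y_n)_{n\in\Z}$ whenever this sum converges. Condition \eqref{Gq} is void for $q=2$. For $q<2$, it concerns the long run behavior of the series, and one might expect that negative serial correlation can help to fulfill it. Nevertheless, it always forces a decay of the eigenvalues of $V$.

\begin{theo}\label{thEigen} Let Assumption \ref{assuDep} hold and let $1\le q<2$. Then \eqref{Gq} implies
\begin{equation}\label{eigen}
\sum_{j=1}^\infty\big(\sqrt j\,\lambda_j\big)^q<\infty.
\end{equation}
Conversely, \eqref{eigen} implies \eqref{Gq} if there is a constant $C$ such that for all $i,j,n\in\N$
\begin{equation}\label{scores}
\operatorname{Var}\Big(\sum_{t=1}^n\langle X_t-EX_t,e_i\rangle_H\langle X_t-EX_t,e_j\rangle_H\Big)\le Cn\lambda_i\lambda_j.
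\end{equation}
\end{theo}

For independent data, \eqref{scores} says that the scores have bounded kurtosis. If it holds and $\lambda_j$ is of exact order $j^{-a}$, we get convergence in trace norm if and only if $a>3/2$. The condition of Mas \cite{Mas} implies $\sum_j\sqrt{\lambda_j}<\infty$ and thus needs $a>2$.

Autocovariance and cross covariance operators are off-diagonal blocks of the covariance operator of a joint series. It is enough to check \eqref{Gq} for the diagonal blocks.

\begin{theo}\label{thPair} Let $X_n=(X_n',X_n'')$ take values in $H=H'\oplus H''$ and satisfy Assumption \ref{assuDep}, and let $q\in[1,2]$. Then \eqref{Gq} holds for $(X_n)_{n\in\Z}$ if and only if it holds for both $(X_n')_{n\in\Z}$ and $(X_n'')_{n\in\Z}$.
\end{theo}

By induction, under the conditions of Proposition \ref{propNED}, \eqref{Gq} for $(X_n)_{n\in\Z}$ implies \eqref{Gq} for $(X_n,\ldots,X_{n+h})_{n\in\Z}$. So the condition at lag 0 governs the joint behavior of any finite number of empirical autocovariance operators.

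\subsection{Bootstrap consistency}

\begin{assu}\label{assuBlock} The block length satisfies $p_n\to\infty$ and $p_n/n\to0$.
\end{assu}

The following theorem is the main result of the paper.

\begin{theo}\label{thBoot} Let Assumptions \ref{assuDep} and \ref{assuBlock} hold and let $q\in[1,2]$.
\begin{enumerate}
\item If \eqref{Gq} holds, then $W_n^\star\Rightarrow^\star W$ in $D_{\Sc_q}[0,1]$.
\item Otherwise, $P^\star(\|W_n^\star(1)\|_q\le x)\to0$ in probability for every $x>0$.
\end{enumerate}
\end{theo}

Together with Theorem \ref{thLimit}, this shows that the following statements are equivalent: condition \eqref{Gq}; the rate $\|\hat V_n-V\|_q=O_P(n^{-1/2})$; the invariance principle in $\Sc_q$; bootstrap consistency in $\Sc_q$ for one sequence of block lengths as in Assumption \ref{assuBlock}; and bootstrap consistency for all such sequences.

For $q=2$, Proposition \ref{propNED} shows that all four theorems of \cite{SW} are included. In particular, their sequential results already hold under the hypotheses of their central limit theorem, and the additional restrictions on the block length can be dropped.

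\section{Applications}\label{sec3}

\subsection{Cross covariance operator}

Let $X_n=(X_n',X_n'')\in H'\oplus H''$, let $P'$ and $P''$ be the projections onto the two summands, and put $\Cr A:=P''AP'$. Then $\Cr V$ is the cross covariance operator, and $\Cr W_n$ and $\Cr W_n^\star$ are its sequential process and the bootstrap version. If both components satisfy $(\mathrm G_1)$, Theorems \ref{thPair} and \ref{thBoot} give bootstrap consistency in trace norm under Assumption \ref{assuBlock}. However, $\Cr W(1)$ may be of trace class although $W(1)$ is not. Then the block length matters.

\begin{theo}\label{thCross} Let Assumption \ref{assuBlock} hold.
\begin{enumerate}
\item Suppose that Assumption \ref{assuDep} holds and $E|\tr S_n|=O(\sqrt n)$. Then $\Cr W_n$ converges weakly in $D_{\Sc_1}[0,1]$ if and only if $\Cr W(1)\in\Sc_1$ almost surely, and the limit is $\Cr W$. In this case, $\Cr W_n^\star\Rightarrow^\star\Cr W$ in $D_{\Sc_1}[0,1]$, provided that $\liminf p_n/\sqrt n>0$.
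\item If $\liminf p_n/\sqrt n=0$, there is a bounded, 2-dependent series satisfying the conditions of Proposition \ref{propNED}, such that $\Cr W_n$ converges weakly in $D_{\Sc_1}[0,1]$, but $\|\Cr W_n^\star(1)\|_1$ is not bounded in probability for the nonoverlapping block bootstrap.
\end{enumerate}
\end{theo}

So the customary block length of order $n^{1/3}$ is safe for covariance operators, but not for cross covariance operators. Part (2) also shows that Theorem \ref{thBoot} does not extend to means of general trace class valued sequences.

\subsection{Change of covariance operator}

A change of $\ell$ eigenvalues by $\epsilon$ each has Hilbert-Schmidt norm $\sqrt\ell\epsilon$ and trace norm $\ell\epsilon$. This suggests the CUSUM statistics
\begin{equation*}
C\!S_{n,q}:=\max_{1\le m\le n}\frac m{\sqrt n}\big\|\hat V_m-\hat V_n\big\|_q,\qquad C\!S_{n,q}^\star:=\sup_{t\in[0,1]}\big\|W_n^\star(t)-tW_n^\star(1)\big\|_q.
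\end{equation*}
Under Assumptions \ref{assuDep}, \ref{assuBlock} and \eqref{Gq}, both converge weakly to $\sup_t\|W(t)-tW(1)\|_q$. If $C_\infty\ne0$, this is the norm of a nondegenerate centered Gaussian element of a separable Banach space and has a continuous distribution function. Hence the bootstrap test has asymptotically the nominal size.

In the same way, under $(\mathrm G_1)$ the bootstrap $(1-\alpha)$-quantile $c^\star$ of $\|W_n^\star(1)\|_1$ yields a trace norm ball of asymptotic coverage $1-\alpha$. Whenever it covers $V$, we have
\begin{equation*}
\sup_{\|A\|_\infty\le1}\big|\tr(A\hat V_n)-\tr(AV)\big|\le\frac{c^\star}{\sqrt n}\qquad\text{and}\qquad\sum_{j=1}^\infty|\hat\lambda_j-\lambda_j|\le\frac{c^\star}{\sqrt n},
\end{equation*}
where $\hat\lambda_j$ are the eigenvalues of $\hat V_n$ and the second bound is Lidskii's inequality. This gives simultaneous confidence intervals for the variances carried by all closed subspaces of $H$.

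Both stationary models simulated in \cite{SW}, independent Brownian motions and the FAR(1) process with kernel $\min\{s,t\}$ and Brownian noise, satisfy $(\mathrm G_1)$. Indeed, Proposition \ref{propNED} applies with $s=4$. The scores are independent Gaussian AR(1) sequences with coefficients in $[0,4/\pi^2]$, which gives \eqref{scores}, and $\lambda_j$ is of order $j^{-2}$.

\section{Proofs}\label{sec4}

The letter $C$ denotes constants which may change from line to line. Stochastic order symbols for bootstrap quantities refer to the joint law of the data and the starting points. Adding a term which is uniformly $o_P(1)$ does not affect $\Rightarrow^\star$.

\subsection{Auxiliary results}

The first lemma is Gordin's decomposition, in the nonadapted form of Voln\'y \cite{Vol}. The argument for the square integrability follows Esseen and Janson \cite{EJ}.

\begin{lem}\label{lemGordin} Under Assumption \ref{assuDep}, there is a stationary ergodic sequence $(Y_t,d_t,g_t)_{t\in\Z}$ of self-adjoint operators with $E\|d_0\|_1+E\|g_0\|_1<\infty$, $E_td_t=d_t$, $E_{t-1}d_t=0$ and
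\begin{equation}\label{decomp}
Y_t=V+d_t-(g_t-g_{t-1}).
\end{equation}
Moreover, $E\|d_0\|_2^2<\infty$. If $E|\tr S_n|=O(\sqrt n)$, then also $E(\tr d_0)^2<\infty$.
\end{lem}

\begin{proof} By part (1) of the assumption, the series
\begin{equation*}
g_t:=\sum_{u>t}(E_tY_u-V)-\sum_{u\le t}(Y_u-E_tY_u),\qquad d_t:=\sum_{u\in\Z}(E_tY_u-E_{t-1}Y_u)
\end{equation*}
converge absolutely in $L_1(\Sc_1)$, and \eqref{decomp} follows by termwise subtraction. With $M_n:=d_1+\ldots+d_n$ we get $S_n=M_n-(g_n-g_0)$, so $\liminf n^{-1/2}E\|M_n\|_2<\infty$. Burkholder's weak type inequality for the square function of a Hilbert space valued martingale (see \cite{Burk}) states that
\begin{equation*}
P\Big(\frac1n\sum_{t=1}^n\|d_t\|_2^2>x^2\Big)\le\frac{CE\|M_n\|_2}{x\sqrt n},\qquad x>0,
\end{equation*}
with an absolute constant. If $E\|d_0\|_2^2$ were infinite, the left side would tend to 1 for each $x$ by the ergodic theorem, a contradiction for large $x$. The same argument applies to $\tr d_t$.
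\end{proof}

From now on, $C_\infty$ is the covariance operator of $d_0$ in $\Sc_2$, and $W$ is the corresponding Brownian motion. Lemma \ref{lemCob} will show that this agrees with the definition in Theorem \ref{thLimit}. The next two lemmas are routine.

\begin{lem}\label{lemMart} Let $(d_t)_{t\in\Z}$ be any stationary ergodic sequence of square integrable martingale differences in a separable Hilbert space $\G$, with partial sums $M_n$. Let $B$ be a Brownian motion in $\G$ such that $B(1)$ has the covariance operator of $d_0$. Then $(n^{-1/2}M_{[nt]})_t\Rightarrow B$ in $D_\G[0,1]$. Under Assumption \ref{assuBlock}, with $D_j^\star:=M_{\tau_j+p}-M_{\tau_j}$,
\begin{equation*}
\Big(\frac1{\sqrt{kp}}\sum_{j=1}^{[kt]}\big(D_j^\star-E^\star D_j^\star\big)\Big)_{t\in[0,1]}\Rightarrow^\star B\quad\text{in }D_\G[0,1].
\end{equation*}
\end{lem}

\begin{proof} Let $\pi_l$ be the projection onto the first $l$ vectors of an orthonormal basis. For $\pi_lM_n$, the first claim is the classical martingale invariance principle (see \cite{Bill}). By Doob's inequality, $E\max_{t\le n}\|(I-\pi_l)M_t\|^2\le4nE\|(I-\pi_l)d_0\|^2$, so we can let $l\to\infty$.

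For the second claim, we first show that $\{\|M_p\|^2/p:p\in\N\}$ is uniformly integrable, and that for each bounded operator $R$
\begin{equation}\label{bootvar}
p^{-1}E^\star\|RD_1^\star\|^2\to E\|Rd_0\|^2\quad\text{in }L_1.
\end{equation}
By truncating and recentering, $d_t$ can be approximated in $L_2$ by bounded stationary ergodic martingale differences. This approximates $\|RM_p\|^2/p$ in $L_1$, uniformly in $p$. So we may assume that $d_t$ is bounded. Now
\begin{equation*}
\frac1p\|RM_p\|^2=\frac1p\sum_{t=1}^p\|Rd_t\|^2+\frac2p\sum_{t=1}^p\langle RM_{t-1},Rd_t\rangle_\G.
\end{equation*}
The last term is centered with bounded variance, which gives the uniform integrability. Its copies on disjoint blocks are uncorrelated. Together with the ergodic theorem, this shows that the average of the left side over $k-1$ or $k$ consecutive blocks converges to $E\|Rd_0\|^2$ in $L_1$. For both schemes, the left side of \eqref{bootvar} is a convex combination of shifts of such averages, and \eqref{bootvar} follows.

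The uniform integrability yields $p^{-1}E^\star[\|D_1^\star\|^2\mathbf 1\{\|D_1^\star\|^2>\epsilon kp\}]\to0$ in $L_1$ for $\epsilon>0$. Also, $E^\star D_1^\star$ is a linear combination of $d_1,\ldots,d_n$ with coefficients in $[0,p/(n-p+1)]$, so $p^{-1}E\|E^\star D_1^\star\|^2=O(p/n)$. Every subsequence has a further subsequence along which these three limits hold almost surely, for all rational $\epsilon$ and any given countable family of operators $R$. Along it, Donsker's theorem for rowwise independent arrays under Lindeberg's condition applies to each projection $\pi_l$ of the bootstrap process. The remainder is controlled by Doob's inequality and \eqref{bootvar} with $R=I-\pi_l$.
\end{proof}

For any sequence of partial sums $(S_t)$, the bootstrap mean of a block sum is given by
\begin{equation}\label{bootmean}
kE^\star\big(S_{\tau_1+p}-S_{\tau_1}\big)=\begin{cases}S_{kp}&\text{for nonoverlapping blocks,}\\ \frac{k}{n-p+1}\sum_{i=0}^{p-1}(S_{n-i}-S_i)&\text{for moving blocks.}\end{cases}
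\end{equation}
Let $Y_i^\star:=(X_i^\star-EX_0)\otimes(X_i^\star-EX_0)$ and
\begin{equation*}
\check W_n^\star(t):=\frac1{\sqrt{kp}}\sum_{i=1}^{[kpt]}\Big(Y_i^\star-V-\frac1nS_n\Big).
\end{equation*}

\begin{lem}\label{lemMean} Under Assumption \ref{assuDep}, $\sup_t\|W_n(t)-n^{-1/2}S_{[nt]}\|_1=o_P(1)$. If Assumption \ref{assuBlock} holds too, then $\sup_t\|W_n^\star(t)-\check W_n^\star(t)\|_1=o_P(1)$.
\end{lem}

\begin{proof} We may assume that $EX_0=0$ and $\theta\in(1,3/2)$. Splitting $\{1,\ldots,t\}$ into dyadic intervals gives
\begin{equation*}
\Big(E\max_{t\le2^L}\|T_t\|_H^2\Big)^{1/2}\le C\sum_{l=0}^L\big(2^{L-l}2^{l\theta}\big)^{1/2}\le C2^{L\theta/2}.
\end{equation*}
Hence $E\max_{1\le m\le n}\|T_m\|_H^2/m=O(n^{\theta-1})=o(\sqrt n)$. As $m(\hat V_m-V)=S_m-T_m\otimes T_m/m$, the first claim follows.

Let $T_m^\star=X_1^\star+\ldots+X_m^\star$. For $m=[kpt]$ we have
\begin{equation*}
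\sqrt{kp}\big(W_n^\star(t)-\check W_n^\star(t)\big)=-T_m^\star\otimes\bar X^\star-\bar X^\star\otimes T_m^\star+m\bar X^\star\otimes\bar X^\star+m\bar X_n\otimes\bar X_n,
\end{equation*}
which has trace norm at most $3\max_m\|T_m^\star\|_H^2/(kp)+\|T_n\|_H^2/n$. By \eqref{bootmean}, $T_m^\star$ differs from the sum of the first $[m/p]$ conditionally centered block sums by at most $C\max_{t\le n}\|T_t\|_H$. Doob's inequality gives $E\max_m\|T_m^\star\|_H^2\le C(kp^\theta+n^\theta)\le Cn^\theta$, and the second claim follows.
\end{proof}

We come to the main tool. On the self-adjoint part of $\Sc_2$, define
\begin{equation*}
F(x):=\|x_+\|_2^2-\|x_-\|_2^2.
\end{equation*}
The function $\|x_+\|_2^2$ is the squared distance from $x$ to the closed convex cone of negative operators, so it is differentiable with continuous gradient $2x_+$. Hence $F$ has gradient $2|x|$, that is
\begin{equation}\label{Fgrad}
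F(x+\Delta)-F(x)=2\int_0^1\big\langle|x+u\Delta|,\Delta\big\rangle du.
\end{equation}
We will repeatedly use that $\tr(AB)\ge0$ if $A\ge0$ is of trace class and $B\ge0$ is bounded. The lemma turns a one-sided bound for the increments of an integrable sequence into a bound for their second moment. The sequence $(g_t)$ need not be adapted.

\begin{lem}\label{lemQueue} Let $(d_t,g_t)_{t\in\Z}$ be any stationary sequence of self-adjoint operators, such that $(d_t)$ are martingale differences with $\sigma^2:=E\|d_0\|_2^2<\infty$, and $E\|g_0\|_1<\infty$. Suppose that $g_t-g_{t-1}\le d_t+wI$ for a constant $w\ge0$. Then, with an absolute constant $C$, for all $L\ge0$
\begin{equation*}
E\|g_1-g_0\|_2^2\le C\Big(\sigma^2+wE\big(\|g_0\|_1-L\big)_++L^2\Big).
\end{equation*}
\end{lem}

\begin{proof} We may assume $w>0$.

\emph{Step 1: a deterministic inequality.} Let $x,y\in\Sc_1$ be self-adjoint and $\Delta=y-x$. Expanding in the two eigenbases shows $\langle|A|,|B|\rangle\ge|\langle A,B\rangle|$ for self-adjoint $A,B\in\Sc_2$. Therefore
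\begin{equation*}
\int_0^1\big\langle|x+u\Delta|,|\Delta|\big\rangle du\ge\int_0^1\big|\langle x,\Delta\rangle+u\|\Delta\|_2^2\big|du\ge\frac14\|\Delta\|_2^2.
\end{equation*}
Inserting $\Delta=2\Delta_+-|\Delta|$ as the second argument of the inner product in \eqref{Fgrad}, we obtain
\begin{equation}\label{determ}
\|\Delta\|_2^2\le2\big(F(x)-F(y)\big)+4\|\Delta_+\|_\infty\big(\|x\|_1+\|y\|_1\big).
\end{equation}

\emph{Step 2: a queue which absorbs the martingale.} Let $U_0=0$ and
\begin{equation}\label{queue}
U_t:=(U_{t-1}+d_t-wI)_+,\qquad R_t:=U_{t-1}+d_t-U_t.
\end{equation}
By the spectral theorem, $U_t$ is positive and of finite rank, $R_t\le wI$, and $\langle U_t,R_t\rangle=w\|U_t\|_1$. So $\|U_{t-1}+d_t\|_2^2=\|U_t\|_2^2+2w\|U_t\|_1+\|R_t\|_2^2$. Since $U_{t-1}$ is a square integrable function of $d_1,\ldots,d_{t-1}$, it is orthogonal to $d_t$, and summation gives
\begin{equation}\label{kingman}
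E\|U_n\|_2^2+\sum_{t=1}^nE\big(2w\|U_t\|_1+\|R_t\|_2^2\big)=n\sigma^2.
\end{equation}

\emph{Step 3.} Put $x_t:=g_t-U_t$ and $\Delta_t:=x_t-x_{t-1}=g_t-g_{t-1}-d_t+R_t$. Then $\Delta_t\le2wI$, so $\|(\Delta_t)_+\|_\infty\le\min\{2w,\|\Delta_t\|_2\}$. Moreover, $\|x_t\|_1\le\gamma_t+L$ with $\gamma_t:=(\|g_t\|_1-L)_++\|U_t\|_1$. By \eqref{determ} and $8L\|\Delta_t\|_2\le\frac12\|\Delta_t\|_2^2+32L^2$,
\begin{equation*}
\|\Delta_t\|_2^2\le4\big(F(x_{t-1})-F(x_t)\big)+16w(\gamma_{t-1}+\gamma_t)+64L^2.
\end{equation*}
We sum over $t$ and use $|F(x)|\le\|x\|_2^2$ to get
\begin{multline*}
\frac1n\sum_{t=1}^n\|g_t-g_{t-1}\|_2^2\le\frac Cn\big(\|g_0\|_2^2+\|g_n\|_2^2\big)\\
+\frac Cn\Big(\|U_n\|_2^2+w\sum_{t=0}^n\gamma_t+\sum_{t=1}^n\big(\|d_t\|_2^2+\|R_t\|_2^2\big)+nL^2\Big).
\end{multline*}
The first term on the right tends to 0 in probability, hence almost surely along a subsequence. By \eqref{kingman}, the expectation of the second term obeys the bound claimed in the lemma. By the ergodic theorem, the left side converges almost surely to a $[0,\infty]$-valued variable with expectation $E\|g_1-g_0\|_2^2$. Fatou's lemma completes the proof.
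\end{proof}

\begin{lem}\label{lemCob} Under Assumption \ref{assuDep}, $E\|g_p-g_0\|_2^2=o(p)$ as $p\to\infty$. There is a constant $C$ such that for all projections $\Pi$ and all $p\in\N$
\begin{equation}\label{compress}
\frac1pE\|\Pi(g_p-g_0)\Pi\|_2^2+E\|\Pi Y_0\Pi\|_2^2\le C\big(E\|\Pi d_0\Pi\|_2^2+\|\Pi V\Pi\|_\infty\big).
\end{equation}
\end{lem}

\begin{proof} Since $Y_t\ge0$, \eqref{decomp} implies
\begin{equation}\label{onesided}
g_{tp}-g_{(t-1)p}\le M_{tp}-M_{(t-1)p}+pV.
\end{equation}
Multiply by $\Pi$ on both sides and apply Lemma \ref{lemQueue} with $w=p\|\Pi V\Pi\|_\infty$ and $L=0$. This bounds the first term in \eqref{compress}. The bound for the second term follows from the case $p=1$, from \eqref{decomp} and from $\|\Pi V\Pi\|_2^2\le\|\Pi V\Pi\|_\infty\tr V$.

For $K>0$, let $d_t':=d_t\mathbf 1\{\|d_t\|_2>K\}-E_{t-1}[d_t\mathbf 1\{\|d_t\|_2>K\}]$, so that $\|d_t-d_t'\|_\infty\le2K$. Then \eqref{onesided} remains true with the partial sums of $(d_t')$ in place of $M$ and $(\lambda_1+2K)I$ in place of $V$. Lemma \ref{lemQueue} with $L=p^{1/4}$ yields $\limsup_pp^{-1}E\|g_p-g_0\|_2^2\le CE\|d_0'\|_2^2$, which tends to 0 as $K\to\infty$.
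\end{proof}

The next lemma compares the martingale parts of two sequences, one of which dominates the other. It is only needed for Theorem \ref{thPair}.

\begin{lem}\label{lemDom} Let
\begin{equation*}
A_t=EA_0+d_t-(g_t-g_{t-1}),\qquad\tilde A_t=E\tilde A_0+\tilde d_t-(\tilde g_t-\tilde g_{t-1}),
\end{equation*}
where all terms are self-adjoint, integrable in $\Sc_1$, and jointly stationary and ergodic, and $(d_t)$, $(\tilde d_t)$ are martingale differences which are square integrable in $\Sc_2$. If $-A_t\le\tilde A_t\le A_t$ and $EA_0\le wI$ with $w>0$, then, with an absolute constant $C$,
\begin{equation*}
E\|\tilde d_0\|_2^2\le C\Big(E\|d_0\|_2^2+E\|A_0\|_2^2+wE\big(\|g_0\|_1+\|\tilde g_0\|_1\big)\Big).
\end{equation*}
\end{lem}

\begin{proof} We have $\|E\tilde A_0\|_\infty\le w$. Splitting $z=z_+-z_-$ shows that
\begin{equation}\label{dom}
|\langle z,\tilde A_t\rangle|\le\langle|z|,A_t\rangle
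\end{equation}
for self-adjoint $z\in\Sc_2$. With $z=\tilde A_t$, this gives $\|\tilde A_t\|_2\le\|A_t\|_2$. Define $U_t$ and $R_t$ by \eqref{queue} and let $x_t=g_t-U_t$, so that $x_t-x_{t-1}=EA_0-A_t+R_t\le2wI-A_t$.

\emph{Step 1: a two-sided queue.} Let $K=36$, $\varphi(\lambda):=\max\{-Kw,\min\{\lambda,Kw\}\}$, $\tilde U_0=0$ and
\begin{equation*}
\tilde R_t:=\varphi(\tilde U_{t-1}+\tilde d_t),\qquad\tilde U_t:=\tilde U_{t-1}+\tilde d_t-\tilde R_t,\qquad\zeta_t:=2Kw\|\tilde U_t\|_1+\|\tilde R_t\|_2^2.
\end{equation*}
Then $\langle\tilde U_t,\tilde R_t\rangle=Kw\|\tilde U_t\|_1$, and as before
\begin{equation}\label{twosided}
\|\tilde U_n\|_2^2+\sum_{t=1}^n\zeta_t=\sum_{t=1}^n\|\tilde d_t\|_2^2+2\sum_{t=1}^n\langle\tilde U_{t-1},\tilde d_t\rangle.
\end{equation}
This is a nonnegative submartingale with mean $nE\|\tilde d_0\|_2^2$. Hence $u_n:=\max_{t\le n}\|\tilde U_t\|_2=O_P(\sqrt n)$ and $\sum_{t\le n}\|\tilde U_t\|_2=O_P(n)$. Let $v_t$ be the conditional expectation of $\|\tilde d_t\|_2^2$ given $(\tilde d_u)_{u<t}$. For every $c>0$, the predictable quadratic variation of the last sum in \eqref{twosided} is at most
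\begin{equation*}
u_n^2\sum_{t=1}^n(v_t-c)_++cu_n\sum_{t=1}^n\|\tilde U_t\|_2.
\end{equation*}
Since $E(v_0-c)_+\to0$ as $c\to\infty$, the variation is $o_P(n^2)$, and so the sum itself is $o_P(n)$. By the ergodic theorem, \eqref{twosided} divided by $n$ converges to $E\|\tilde d_0\|_2^2$ in probability.

\emph{Step 2: an upper bound for \eqref{twosided}.} Let $y_t:=\tilde g_t-\tilde U_t$, so that $y_t-y_{t-1}=E\tilde A_0-\tilde A_t+\tilde R_t$. Expanding $\|y_t\|_2^2-\|y_{t-1}\|_2^2=\langle y_t+y_{t-1},y_t-y_{t-1}\rangle$ gives
\begin{equation}\label{zeta}
\begin{split}
\zeta_t={}&\|y_{t-1}\|_2^2-\|y_t\|_2^2+2\langle\tilde g_t,\tilde R_t\rangle+\langle\tilde A_t-E\tilde A_0,\tilde R_t\rangle\\
&+\langle y_t+y_{t-1},E\tilde A_0\rangle-\langle y_t+y_{t-1},\tilde A_t\rangle.
\end{split}
\end{equation}
The first three inner product terms are bounded by
\begin{equation*}
2Kw\|\tilde g_t\|_1,\qquad\|\tilde A_t-E\tilde A_0\|_2^2+\tfrac14\zeta_t,\qquad w\big(\|y_t\|_1+\|y_{t-1}\|_1\big).
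\end{equation*}
For the last one, let $z_t^\pm:=Kx_t\pm y_t$ and $z_t^\pm(u):=(1-u)z_{t-1}^\pm+uz_t^\pm$. We have
\begin{equation*}
z_t^\pm-z_{t-1}^\pm\le(3K+1)wI-(K-1)A_t\le4KwI-\tfrac K2A_t
\end{equation*}
and $y_t+y_{t-1}=\int_0^1(z_t^+(u)-z_t^-(u))du$. So by \eqref{dom} and \eqref{Fgrad},
\begin{align*}
|\langle y_t+y_{t-1},\tilde A_t\rangle|&\le\sum_\pm\int_0^1\big\langle|z_t^\pm(u)|,A_t\big\rangle du\\
&\le\sum_\pm\Big(\frac{F(z_{t-1}^\pm)-F(z_t^\pm)}K+4w\big(\|z_t^\pm\|_1+\|z_{t-1}^\pm\|_1\big)\Big).
\end{align*}
Now sum \eqref{zeta} over $t=1,\ldots,n$ and apply the triangle inequality to $\|y_t\|_1$ and $\|z_t^\pm\|_1$. On the right, $\|\tilde U_t\|_1$ occurs with a total coefficient of at most $18w$, and $18w\|\tilde U_t\|_1\le\zeta_t/4$. The boundary terms at time $n$ are at most
\begin{equation*}
-\|y_n\|_2^2+\frac{2K^2\|x_n\|_2^2+2\|y_n\|_2^2}K\le-\frac14\|\tilde U_n\|_2^2+\frac12\|\tilde g_n\|_2^2+2K\|x_n\|_2^2.
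\end{equation*}
The norms of $g_0,\tilde g_0,g_n,\tilde g_n$ are $O_P(1)$, so altogether
\begin{multline*}
\|\tilde U_n\|_2^2+\sum_{t=1}^n\zeta_t\le O_P(1)+C\|U_n\|_2^2+C\sum_{t=1}^n\|\tilde A_t-E\tilde A_0\|_2^2\\
+Cw\sum_{t=0}^n\big(\|U_t\|_1+\|g_t\|_1+\|\tilde g_t\|_1\big).
\end{multline*}
Divide by $n$. The claim follows from Step 1, \eqref{kingman} and Fatou's lemma along a subsequence.
\end{proof}

It remains to connect bounds like \eqref{compress} with Schatten norms. We call a sequence of projections $I=\Pi_0\ge\Pi_1\ge\ldots$ a \emph{flag} if $\Pi_m\to0$ strongly and $\operatorname{rank}(I-\Pi_m)=O(2^m)$. We write $\omega_m:=2^{m(1-q/2)}$.

\begin{lem}\label{lemFlag} Let $1\le q<2$.
\begin{enumerate}
\item For every flag, there is a constant $C$ such that for all $A\in\Sc_2$
\begin{equation}\label{flagineq}
\|A\|_q^q\le C\sum_{m=0}^\infty\omega_m\|\Pi_mA\Pi_m\|_2^q.
\end{equation}
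If $b_m>0$ and $\sum_m\omega_mb_m^q<\infty$, then the operators $A\in\Sc_2$ with
\begin{equation*}
\|A\|_\G^2:=\sum_{m=0}^\infty\omega_mb_m^{q-2}\|\Pi_mA\Pi_m\|_2^2<\infty
\end{equation*}
form a separable Hilbert space $\G$ which is continuously embedded in $\Sc_q$.
\item Let $Z$ be a centered Gaussian element of $\Sc_2$ with $Z\in\Sc_q$ almost surely. Then there is a flag with $\sum_m\omega_m(E\|\Pi_mZ\Pi_m\|_2^2)^{q/2}<\infty$. It can be chosen such that $\operatorname{rank}(I-\Pi_m)\le2^{m+2}$, and $\Pi_me_j=0$ for $m\ge1$ and $j\le2^m$.
\end{enumerate}
\end{lem}

\begin{proof} (1) Let $\Lambda_m:=\Pi_m-\Pi_{m+1}$. Then $A=A_1+A_2$ with $A_1=\sum_m\Pi_mA\Lambda_m$ and $A_2=\sum_m\Lambda_mA\Pi_{m+1}$. By Jensen's inequality, $\|A_1\|_q^q\le\sum_i\|A_1f_i\|_H^q$ for each orthonormal basis $(f_i)$. Take a union of bases of the ranges of the $\Lambda_m$. These ranges have dimension $O(2^m)$, so H\"older's inequality in each of them bounds $\|A_1\|_q^q$ by the right side of \eqref{flagineq}. The same argument applies to the adjoint of $A_2$.

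The space $\G$ is isometric to a closed subspace of a countable direct sum of copies of $\Sc_2$. Finally, \eqref{flagineq} and Jensen's inequality for the finite measure with weights $\omega_mb_m^q$ give $\|A\|_q\le C\|A\|_\G$.

(2) We use the noncommutative Khintchine inequality \cite{LP,LPP} in the following form. For $1\le q\le2$, finitely many $x_i\in\Sc_q$ and independent standard normal variables $N_i$, there is a decomposition $x_i=u_i+v_i$ with
\begin{equation*}
\Big\|\Big(\sum_iu_i^*u_i\Big)^{1/2}\Big\|_q+\Big\|\Big(\sum_iv_iv_i^*\Big)^{1/2}\Big\|_q\le C_q\Big(E\Big\|\sum_iN_ix_i\Big\|_q^2\Big)^{1/2}.
\end{equation*}
The two terms on the left are the Schatten norms of the column $(u_i)$ and of the row $(v_i)$, so they satisfy the triangle inequality. In particular, the real case follows from the complex case by taking real parts.

The variable $Z$ is Gaussian in $\Sc_q$, being the almost sure limit of its finite dimensional compressions. So it has the law of a series $\sum_iN_ix_i$ which converges in $L_2(\Sc_q)$, see \cite[Chapter 3]{LT}. Cut the series into finite pieces with summable $L_2(\Sc_q)$-norms and apply the inequality to each piece. We obtain $x_i=u_i+v_i$ for all $i$, such that the eigenvalues $\mu_1\ge\mu_2\ge\ldots$ of $\rho:=2\sum_i(u_i^*u_i+v_iv_i^*)$ satisfy $\sum_j\mu_j^{q/2}<\infty$. For every projection $\Pi$,
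\begin{equation*}
E\|\Pi Z\Pi\|_2^2\le2\sum_i\big(\|u_i\Pi\|_2^2+\|\Pi v_i\|_2^2\big)=\tr(\Pi\rho).
\end{equation*}
For $m\ge1$, let $I-\Pi_m$ project onto the span of the first $2^m$ eigenvectors of $\rho$, of $e_1,\ldots,e_{2^m}$, and of the first $2^m$ vectors of a fixed orthonormal basis. Then $\tr(\Pi_m\rho)\le\sum_{l\ge m}2^l\mu_{2^l}$ for $m\ge0$, and because $q<2$,
\begin{equation*}
\sum_m\omega_m\big(\tr(\Pi_m\rho)\big)^{q/2}\le\sum_l(2^l\mu_{2^l})^{q/2}\sum_{m\le l}\omega_m\le C\sum_l2^l\mu_{2^l}^{q/2}<\infty.\qedhere
\end{equation*}
\end{proof}

\begin{lem}\label{lemSpace} Let Assumption \ref{assuDep} and \eqref{Gq} hold with $q\in[1,2]$. Then there is a separable Hilbert space $\G$, continuously embedded in $\Sc_q$, such that
\begin{equation}\label{space}
E\|d_0\|_\G^2<\infty\qquad\text{and}\qquad E\|g_p-g_0\|_\G^2=o(p).
\end{equation}
If $q<2$, there are a flag and numbers $b_m>0$ with $\sum_m\omega_mb_m^q<\infty$ and
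\begin{equation}\label{bm}
E\|\Pi_md_0\Pi_m\|_2^2+\|\Pi_mV\Pi_m\|_\infty\le b_m^2,\qquad2^m\lambda_{2^{m+3}}\le Cb_m.
\end{equation}
\end{lem}

\begin{proof} For $q=2$, take $\G=\Sc_2$ and use Lemma \ref{lemCob}. For $q<2$, take the flag of Lemma \ref{lemFlag} (2) for $Z=W(1)$. As $Z$ and $d_0$ have the same covariance operator, the numbers $\sigma_m^2:=E\|\Pi_md_0\Pi_m\|_2^2$ satisfy $\sum_m\omega_m\sigma_m^q<\infty$. Put
\begin{equation*}
b_m^2:=\sigma_m^2+\lambda_{2^m}+16^{-m}.
\end{equation*}
The first part of \eqref{bm} holds because $\|\Pi_mV\Pi_m\|_\infty\le\lambda_{2^m}$. Since $\Pi_mY_0\Pi_m$ is positive and of rank at most one, its trace equals its Hilbert-Schmidt norm. By Ky Fan's maximum principle and \eqref{compress},
\begin{equation*}
2^{m+2}\lambda_{2^{m+3}}\le\sum_{j>2^{m+2}}\lambda_j\le\tr(\Pi_mV\Pi_m)=E\|\Pi_mY_0\Pi_m\|_2\le Cb_m,
\end{equation*}
which is the second part.

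To see that $\sum_m\omega_mb_m^q<\infty$, we have to show $\sum_m\omega_m\lambda_{2^m}^{q/2}<\infty$. For $q>1$, this follows from $\lambda_{2^m}\le2^{-m}\tr V$. For $q=1$, the same bound and the boundedness of $\omega_m\sigma_m$ give $b_m=O(2^{-m/2})$. Then the second part of \eqref{bm} improves the bound to $\lambda_{2^m}=O(2^{-3m/2})$, which is sufficient.

Let $\G$ be the space of Lemma \ref{lemFlag} (1). Then $E\|d_0\|_\G^2\le\sum_m\omega_mb_m^q$, and
\begin{equation*}
\frac1pE\|g_p-g_0\|_\G^2=\sum_{m=0}^\infty\omega_mb_m^q\,\frac{E\|\Pi_m(g_p-g_0)\Pi_m\|_2^2}{pb_m^2}.
\end{equation*}
By Lemma \ref{lemCob}, the fractions are bounded uniformly in $m$ and $p$, and each of them tends to 0 as $p\to\infty$. So \eqref{space} follows by dominated convergence.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{propNED}] We may assume that $EX_0=0$ and that $Q$ is not identically 0. Then $Q^2\le CQ^4$ near 0, so (3) also holds with $Q^2$. Let $X_t^{(m)}:=E(X_t|\F_{t-m}^{t+m})$ and $Y_t^{(m)}:=X_t^{(m)}\otimes X_t^{(m)}$, and let $\nu_m$ be the $m$-th term of the series in (2). We have
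\begin{equation}\label{tensor}
\|Y_t-Y_t^{(m)}\|_1\le\|X_t-X_t^{(m)}\|_H\big(\|X_t\|_H+\|X_t^{(m)}\|_H\big),
\end{equation}
so $E\|Y_t-Y_t^{(m)}\|_1\le C\nu_m$, because $r\ge2$. For $a\in\{2,4\}$ and an event $B$ with $P(B)\le\beta$, Jensen's inequality gives
\begin{equation}\label{quant}
E\big[\|X_t^{(m)}\|_H^a\mathbf 1_B\big]\le\inf_{x\ge0}\Big(\beta x+E\big(\|X_0\|_H^a-x\big)_+\Big)=\int_0^\beta Q^a(u)du.
\end{equation}
Let $h\ge3$ and $m=[h/3]$. By Berbee's lemma \cite{Berb}, on an extended probability space there is a copy of $X_h^{(m)}$ which is independent of $\F_{-\infty}^m$ and differs from $X_h^{(m)}$ with probability at most $\beta_m$. The bound \eqref{quant} applies to the copy too. Hence
\begin{equation*}
E\|E_0Y_h-V\|_1+E\|Y_0-E_hY_0\|_1+|E\langle X_0,X_h\rangle_H|\le C\nu_m+C\int_0^{\beta_m}Q^2(u)du.
\end{equation*}
This proves parts (1) and (3) of Assumption \ref{assuDep}. In the same way, using \eqref{tensor} and H\"older's inequality with $3/s+1/r=1$,
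\begin{equation*}
|E\langle Y_0-V,Y_h-V\rangle|+|\operatorname{Cov}(\tr Y_0,\tr Y_h)|\le C\nu_m+C\int_0^{\beta_m}Q^4(u)du.
\end{equation*}
Therefore $E\|S_n\|_2^2+E(\tr S_n)^2=O(n)$.

Theorem 2.1 of \cite{SW} assumes $E\|X_0\|_H^{4+\delta}<\infty$, $\sum_ma_m^{\delta/(2+2\delta)}<\infty$ and $\sum_m\beta_m^{\delta/(4+\delta)}<\infty$ for some $\delta>0$, where the approximation constants satisfy $a_m\ge E\|X_0-X_0^{(m)}\|_H^2$. The hypotheses of the three other theorems imply these (with $\delta'$ in place of $\delta$ for Theorem 2.4). H\"older's inequality gives $\int_0^\beta Q^4(u)du\le C\beta^{\delta/(4+\delta)}$ and thus (3). Let $\delta_0=\min\{\delta,2\}$ and $s=4+\delta_0$. Interpolation between $L_2$ and $L_s$ gives $\nu_m\le Ca_m^{\delta_0/(2+\delta_0)}$. As $\delta_0/(2+\delta_0)\ge\delta/(2+2\delta)$, (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thLimit}] By Lemma \ref{lemCob}, $E\|Y_0\|_2^2<\infty$ and $E\|S_n-M_n\|_2^2=o(n)$. This gives the fourth moment and the convergence of the covariance operators.

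Assume \eqref{Gq}, which includes the case $q=2$. By Lemmas \ref{lemSpace} and \ref{lemMart}, $(n^{-1/2}M_{[nt]})_t$ converges weakly to a Brownian motion in $\G$. So $W$ has continuous paths in $\Sc_q$ and the convergence holds in $D_{\Sc_q}[0,1]$. In view of Lemma \ref{lemMean}, it remains to show that
\begin{equation}\label{uniform}
\max_{t\le n}\|S_t-M_t\|_q=o_P(\sqrt n).
\end{equation}
Fix $\epsilon>0$ and let $h=[\epsilon\sqrt n]+1$. For $jh\le t\le(j+1)h$, positivity gives
\begin{equation*}
0\le S_t-S_{jh}+(t-jh)V\le S_{(j+1)h}-S_{jh}+hV.
\end{equation*}
Schatten norms are monotone on positive operators, so
\begin{equation}\label{grid}
\|S_t-S_{jh}\|_q\le\|S_{(j+1)h}-S_{jh}+hV\|_q+h\tr V.
\end{equation}
Consequently, for large $n$,
\begin{equation*}
\max_{t\le n}\|S_t-M_t\|_q\le4\max_{0\le j\le n/h+1}\|g_{jh}\|_1+2\max_{\substack{s,t\le2n\\|s-t|\le h}}\|M_t-M_s\|_q+2h\tr V.
\end{equation*}
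The first maximum runs over $O(\sqrt n)$ identically distributed integrable variables and is therefore $o_P(\sqrt n)$. The second one is $o_P(\sqrt n)$ by the invariance principle for $M$. As $\epsilon$ is arbitrary, \eqref{uniform} follows.

If \eqref{Gq} fails, then $P(W(1)\in\Sc_q)=0$, since a Gaussian measure gives mass 0 or 1 to every Borel linear subspace (see \cite[Chapter 2]{Bog}). The set $\{A:\|A\|_q\le x\}$ is closed in $\Sc_2$. So the case $q=2$ and the portmanteau theorem give $P(\|W_n(1)\|_q\le x)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thEigen}] By monotonicity of $(\lambda_j)$, \eqref{eigen} is equivalent to $\sum_lu_l^q<\infty$, where $u_l:=\omega_l^{1/q}2^l\lambda_{2^l}$. Under \eqref{Gq}, this follows from the second part of \eqref{bm}.

For the converse, we may replace $H$ by the closure of the range of $V$ and assume that it has infinite dimension, as the other case is trivial. Let $\Pi_m$ project onto the closed span of $\{e_j:j\ge2^m\}$. By \eqref{scores}, $E\langle W(1)e_i,e_j\rangle_H^2\le C\lambda_i\lambda_j$, so $E\|\Pi_mW(1)\Pi_m\|_2^2\le C(\sum_{l\ge m}2^l\lambda_{2^l})^2$. Now \eqref{flagineq} and Young's inequality for convolutions give
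\begin{equation*}
E\|W(1)\|_q^q\le C\sum_m\Big(\sum_{l\ge m}2^{-(l-m)(1/q-1/2)}u_l\Big)^q\le C\sum_lu_l^q<\infty.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thPair}] Both components satisfy Assumption \ref{assuDep}. Their decompositions \eqref{decomp} and their limits are the diagonal blocks of those of the joint series. This proves the necessity.

For the sufficiency, let $q<2$. Take the flags $(\Pi_m')$, $(\Pi_m'')$ and the numbers $b_m'$, $b_m''$ of Lemma \ref{lemSpace} for the components. Put $\Pi_m:=\Pi_m'\oplus\Pi_m''$ and $b_m:=b_m'+b_m''$. Let $Y_t^D$ be the block diagonal part of $Y_t$, and
\begin{equation*}
A_t:=\Pi_mY_t^D\Pi_m,\qquad\tilde A_t:=\Pi_m(Y_t-Y_t^D)\Pi_m.
\end{equation*}
The operator $2Y_t^D-Y_t$ is the tensor square of the centered version of $(X_t',-X_t'')$, so $A_t\pm\tilde A_t\ge0$. By \eqref{bm} and by \eqref{compress} for the components, $EA_0\le b_m^2I$, $E\|A_0\|_2^2\le Cb_m^2$, and the martingale part of $A_t$ has second moment at most $b_m^2$. Lemma \ref{lemDom} bounds the second moment of the martingale part of $\tilde A_t$ by $Cb_m^2$, with $C$ independent of $m$. Thus $E\|\Pi_mW(1)\Pi_m\|_2^2=E\|\Pi_md_0\Pi_m\|_2^2\le Cb_m^2$, and $E\|W(1)\|_q^q<\infty$ by \eqref{flagineq}.
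\end{proof}

\begin{proof}[Proof of Theorem \ref{thBoot}] Assume \eqref{Gq}. By Lemma \ref{lemMean}, it suffices to consider $\check W_n^\star$. Let $B_j^\star:=S_{\tau_j+p}-S_{\tau_j}$. Using \eqref{bootmean} for the centering and estimating the incomplete block separately, we get for $p\le n/2$
\begin{equation}\label{blocks}
\begin{split}
\sup_{t\in[0,1]}\Big\|\sqrt{kp}\,\check W_n^\star(t)-\sum_{j=1}^{[kt]}&\big(B_j^\star-E^\star B_j^\star\big)\Big\|_q\\
&\le C\max_{\substack{s,t\le n\\|s-t|\le p}}\|S_t-S_s\|_q+C\frac pn\|S_n\|_q.
\end{split}
\end{equation}
The right side is $o_P(\sqrt n)$, because $(n^{-1/2}S_{[nt]})_t$ converges weakly to a continuous process in $\Sc_q$ and $p/n\to0$.

Now $B_j^\star=D_j^\star-\Gamma_j^\star$ with $D_j^\star=M_{\tau_j+p}-M_{\tau_j}$ and $\Gamma_j^\star:=g_{\tau_j+p}-g_{\tau_j}$. Let $\G$ be the space of Lemma \ref{lemSpace}. By Lemma \ref{lemMart}, the rescaled partial sum process of the $D_j^\star-E^\star D_j^\star$ converges to $W$ in $D_\G[0,1]$ in the sense of $\Rightarrow^\star$. Given the data, the $\Gamma_j^\star$ are independent. So Doob's inequality in $\G$, stationarity and \eqref{space} yield
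\begin{equation*}
E\max_{l\le k}\Big\|\sum_{j=1}^l\big(\Gamma_j^\star-E^\star\Gamma_j^\star\big)\Big\|_\G^2\le4kE\|g_p-g_0\|_\G^2=o(kp).
\end{equation*}
Since $\G$ is continuously embedded in $\Sc_q$, part (1) follows.

By the case $q=2$, the unconditional law of $W_n^\star(1)$ converges to that of $W(1)$ in $\Sc_2$. If \eqref{Gq} fails, we conclude as in the proof of Theorem \ref{thLimit} that $E[P^\star(\|W_n^\star(1)\|_q\le x)]\to0$, which gives part (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thCross}] (1) A weak limit in $D_{\Sc_1}[0,1]$ has to agree with the limit $\Cr W$ in $D_{\Sc_2}[0,1]$, so the condition is necessary. Suppose that it holds. Take the flag of Lemma \ref{lemFlag} (2) for $Z=\Cr W(1)$, and $b_m^2=E\|\Pi_mZ\Pi_m\|_2^2+16^{-m}$. Then $\Cr d_0$ is square integrable in the resulting Hilbert space $\G\subset\Sc_1$, so Lemma \ref{lemMart} applies to $(\Cr d_t)$. By Lemma \ref{lemGordin}, it also applies to $(\tr d_t)$. For $q=1$, \eqref{grid} gives
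\begin{equation*}
\|\Cr(S_t-S_{jh})\|_1\le\tr\big(S_{(j+1)h}-S_{jh}\big)+2h\tr V.
\end{equation*}
The proof of \eqref{uniform}, with the increments of $\Cr M$ and $\tr M$ in place of those of $M$, now shows that $\max_{t\le n}\|\Cr(S_t-M_t)\|_1=o_P(\sqrt n)$. With Lemma \ref{lemMean}, we get $\Cr W_n\Rightarrow\Cr W$ in $D_{\Sc_1}[0,1]$.

The bound \eqref{blocks} holds with $\Cr$ applied to all operators. So for the bootstrap, only the $\Gamma_j^\star$ remain to be treated. Given $\epsilon>0$, choose a measurable map $\psi:\Sc_1\to\Sc_1$ with finitely many values and $E\|g_0-\psi(g_0)\|_1\le\epsilon$. We use Doob's inequality in a finite dimensional space for $\psi(g_t)$ and the triangle inequality for $g_t-\psi(g_t)$, and get
\begin{equation*}
E\max_{l\le k}\Big\|\sum_{j=1}^l\big(\Gamma_j^\star-E^\star\Gamma_j^\star\big)\Big\|_1\le C_\epsilon\sqrt k+4\epsilon k.
\end{equation*}
So the left side is $o(k)$, and $k=O(\sqrt n)$ by assumption.

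(2) Choose $n_1<n_2<\ldots$ such that the numbers of blocks satisfy $k_i\ge4^i\sqrt{n_i}$. Let $I_1,I_2,\ldots$ be disjoint subsets of $\N$, where $I_i$ has $k_i^3$ elements. Let $\eta_t,\varepsilon_t,J_t$, $t\in\Z$, be independent, with $\eta_t$ uniform on $\{0,1\}$, $\varepsilon_t$ uniform on $\{-1,1\}$, and $P(J_t=l)=2^{-i}k_i^{-3}$ for $l\in I_i$. Put $\chi_t:=\eta_t(1-\eta_{t-1})$, so that $\chi_t\chi_{t-1}=0$. With an orthonormal basis $(f_l)$ of $H'=H''$, define
\begin{equation*}
X_t':=\varepsilon_t\big(\chi_tf_{J_t}+\chi_{t-1}f_{J_{t-1}}\big),\qquad X_t'':=\varepsilon_t\big(\chi_tf_{J_t}-\chi_{t-1}f_{J_{t-1}}\big).
\end{equation*}
This series is centered and bounded, and it is a function of three consecutive members of an i.i.d.\ sequence. We have $\Cr Y_t=G_t-G_{t-1}$ with $G_t:=\chi_tf_{J_t}\otimes f_{J_t}$. So $\Cr V=0$ and $\|\Cr S_n\|_1\le2$, and $\Cr W_n\Rightarrow0$ in $D_{\Sc_1}[0,1]$ by Lemma \ref{lemMean}.

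Let $n=n_i$ and let $N_j$ count how often the $j$-th block is drawn. Then
\begin{equation}\label{diag}
\sum_{t=1}^{kp}\Cr Y_t^\star=\sum_{j=1}^kN_j\big(G_{jp}-G_{(j-1)p}\big)
\end{equation}
is diagonal in the basis $(f_l)$. Let $\mathcal J$ be the set of $j\in\{1,\ldots,k-1\}$ with $\chi_{jp}=1$ and $J_{jp}\in I_i$. For $p\ge2$, its size is binomial with mean $(k-1)2^{-i}/4\to\infty$. With probability tending to 1 as $i\to\infty$, we therefore have $|\mathcal J|\ge2^{-i}k/8$. The probability that some element of $I_i$ occurs twice among $J_0,J_p,\ldots,J_{kp}$ is at most $(k+1)^2/k^3\to0$. Outside of this event, \eqref{diag} has the diagonal entries $N_j-N_{j+1}$, $j\in\mathcal J$, at distinct positions.

The pair $(N_1,N_2)$ converges in law to two independent Poisson variables with mean 1, so $P^\star(N_j\ne N_{j+1})\ge1/2$ for large $k$. Hence, with conditional probability at least $1/3$, at least a quarter of the $j\in\mathcal J$ have $N_j\ne N_{j+1}$. In this case
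\begin{equation*}
\|\Cr\check W_n^\star(1)\|_1\ge\frac{2^{-i}k/32-2}{\sqrt n}\ge\frac{2^i}{32}-2.
\end{equation*}
By Lemma \ref{lemMean}, $\|\Cr W_n^\star(1)\|_1$ is not bounded in probability.
\end{proof}

\end{document}
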